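# Minimax-Optimal Pathwise Gradients for Discrete Random Variables via Transport and Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient estimator that uses only derivatives of the objective at hard discrete samples must be biased. He and Wu (2026) proposed Fini, the least-norm estimator that is exact for polynomials of degree $D$. Their bias bound grows like the $D$-th power of the standard deviation. We determine the smallest achievable bias for families of laws on a box in $\mathbb Z^d$, with arbitrary dependence between coordinates. Over objectives with bounded $(D+1)$-st derivatives, it equals $\kappa_D\mathsf W+O_D(d\,\mathsf T)$. Here $\mathsf W$ and $\mathsf T$ are the Wasserstein and total-variation speeds of the family, and $\kappa_D$ is a rescaled Favard constant. An explicit one-sample estimator attains this value, and for every such family it is optimal up to a factor depending only on $D$. In scalar continuum limits it also minimizes the gradient variance to leading order among low-bias weights, whereas the bias of Fini can exceed the optimum by an unbounded factor. For many independent variables, no adaptive algorithm using few function values and gradients on the support beats the minimax bias.

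## 1 Introduction

Pathwise gradients estimate $\partial_\theta\mathbb E_\theta[f(Z)]$ by $w(Z)f'(Z)$ for a suitable weight $w$. They need one forward and one backward pass, however many latent variables the model has. When $Z$ is discrete, the values of $f'$ on the support do not determine the increments of $f$, so no weight is unbiased for every $f$.

Straight-through estimators accept this bias (Bengio et al., 2013), and their refinements remove it for quadratic objectives (Liu et al., 2023; Hooper and Shekhovtsov, 2026). Recently, He and Wu (2026) extended this approach to every degree $D$. They proved that the least-norm exact weight minimizes the variance of the weight, and they bounded its bias on smooth objectives.

These guarantees leave room for improvement. For a Poisson variable of rate $\lambda$, their bias bound is at least $\lambda^{1+D/2}/D!$, although the gradient of a Lipschitz objective is only $O(\lambda)$. There is no accompanying quantitative lower bound, and the variance of a weight is not the variance of the gradient estimate. How small can the bias be, and what does attaining it cost in variance?

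We answer both questions by writing the derivative of the law as a flow of probability along lattice edges. We then integrate the objective's derivative along this flow with a quadrature rule of asymptotically least error.

**Contributions:**

- **The minimax bias:** We determine it up to dimension-free constants for every law on a box, with a sharp leading constant at every order, and exactly for $D=1$ (Theorem 4.1).
- **An estimator attaining it:** The weight is explicit and keeps the hard forward sample (§3). It is also nearly optimal for every lower degree of smoothness (Corollary 4.2).
- **The exact bias of Fini:** We compute it at all orders for the Poisson and Negative-Binomial laws. The least-norm rule can be far from optimal (Proposition 4.3, Theorem 4.4).
- **Optimality beyond weight variance:** We prove asymptotic optimality of the gradient variance, and a matching lower bound for all algorithms that query the support (Theorems 4.4 and 4.5).

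## 2 Background

### 2.1 Pathwise Weights and Worst-Case Bias

Fix $D\ge1$. Let $S\subset\mathbb Z^d$ be a product of integer intervals, finite or infinite, each with at least $D+1$ points. Let $\Omega$ be its convex hull, and write $|\cdot|$ for the $\ell^1$ norm. Constants $C_D$ depend only on $D$ and may change from line to line.

At the parameter value of interest, the law $p=p_\theta$ is positive on $S$. Its derivative $\dot p$ vanishes outside $S$ and satisfies
$$\sum_z\dot p(z)=0,\qquad \sum_z|\dot p(z)|(1+|z|)^{D+1}<\infty .$$
The target is $G(f)=\sum_z\dot p(z)f(z)$, which equals $\partial_\theta\mathbb E_\theta[f(Z)]$ under the usual score identity. The score is $s=\dot p/p$.

A *weight* is a map $v:S\to\mathbb R^d$ with $\mathbb E[|v(Z)|(1+|Z|)^D]<\infty$. Its bias is
$$B_v(f)=\mathbb E[v(Z)\cdot\nabla f(Z)]-G(f).$$

Let $\mathcal F_D$ consist of the $f\in C^1(\Omega)$ with $|\nabla f(x)|=O((1+|x|)^D)$ and $\|\partial_i^{D+1}f\|_\infty\le1$ for all $i$. The last condition means that, on each line parallel to axis $i$, $f$ is $C^D$ with a 1-Lipschitz $D$-th derivative. For $d=1$ the growth condition is automatic. Define
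$$\mathcal B_D(v)=\sup_{f\in\mathcal F_D}|B_v(f)|,\qquad R_D=\inf_v\mathcal B_D(v).$$
By scaling, a weight with $\mathcal B_D(v)<\infty$ is *degree-$D$ exact*: it is unbiased for all polynomials of degree at most $D$.

Our results involve two measures of how fast the law moves:
$$\mathsf W=\max\{G(\phi):|\phi(x)-\phi(y)|\le|x-y|\text{ on }S\},\qquad \mathsf T=\sum_z|\dot p(z)|=\mathbb E|s(Z)|.$$
The negative and positive parts of $\dot p$ each have mass $\mathsf T/2$. By Kantorovich–Rubinstein duality (Villani, 2009, Theorem 5.10), the maximum is attained, and these two parts have a coupling $\Pi$ with
$$\sum_{x,y}\Pi(x,y)\,|x-y|=\mathsf W.\tag{1}$$

### 2.2 Least-Norm Weights

For $d=1$, the Fini-$D$ weight $w_D^\star$ is the degree-$D$ exact weight of least $L^2(p)$ norm. It is the unique exact weight that is a polynomial of degree less than $D$. He and Wu (2026) show that every exact $v\in L^2(p)$ satisfies
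$$\mathcal B_D(v)\le\frac{\big(\mathbb E|Z-a|^{2D}\big)^{1/2}}{D!}\|v\|_2+\frac{\big(\mathbb E|Z-a|^{2D+2}\big)^{1/2}}{(D+1)!}\|s\|_2\tag{2}$$
for each $a\in\mathbb R$. Finiteness of the right side implies our moment assumption, by Cauchy–Schwarz.

Let $\sigma^2=\operatorname{Var}Z$. Since $\|v\|_2\ge|\mathbb Ev|=|\partial_\theta\mathbb EZ|$, the right side of (2) is never smaller than $\sigma^D|\partial_\theta\mathbb EZ|/D!$.

## 3 Transport Weights

We first choose a quadrature rule for one lattice cell. Let
$$P_D(t)=-\sum_{n\ne0}\frac{e^{2\pi int}}{(2\pi in)^D}$$
be the periodic Bernoulli polynomial divided by $D!$. Put $\beta_D=P_D(1/4)$ for even $D$ and $\beta_D=0$ for odd $D$.

Consider a cell $[j,j+1]$ in a side of the box whose right endpoint is $b\le\infty$. Set $\ell=\min(j,b-D)$, and let $I_\ell g$ be the polynomial of degree at most $D$ that interpolates $g$ at $\ell,\dots,\ell+D$. With $\Delta$ the forward difference, define
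$$Q_jg=\int_j^{j+1}I_\ell g(t)\,dt+\beta_D\,\Delta^Dg(\ell)=\sum_zq_j(z)g(z).\tag{3}$$
The first term is Gregory's rule. The second centres the error kernel at its median, which minimizes the kernel's $L^1$ norm on long segments.

Next, send the mass $\Pi(x,y)$ from $x$ to $y$ by changing coordinates $1,\dots,d$ in turn. Let $\rho_i(z)$ be the net mass that crosses from $z$ to $z+e_i$. Applying (3) to $\partial_if$ on each edge gives the *transport weight*
$$\boxed{\ \widehat w_{D,i}(z)=\frac1{p(z)}\sum_jq_j(z_i)\,\rho_i(z_1,\dots,z_{i-1},j,z_{i+1},\dots,z_d).\ }\tag{4}$$

**Scalar variables:** When $d=1$, no transport problem needs to be solved, because
$$\rho(j)=\sum_{z>j}\dot p(z),\qquad G(f)=\sum_j\rho(j)\int_j^{j+1}f',\qquad \mathsf W=\sum_j|\rho(j)|.\tag{5}$$
If $\rho\ge0$, as in every natural exponential family, then $\mathsf W=\partial_\theta\mathbb EZ$. On $S=\mathbb N_0$,
$$\widehat w_2(z)=\frac{13\rho(z)+22\rho(z-1)-3\rho(z-2)}{32\,p(z)},$$
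$$\widehat w_3(z)=\frac{9\rho(z)+19\rho(z-1)-5\rho(z-2)+\rho(z-3)}{24\,p(z)}.$$
For independent latents with separate parameters, one applies the scalar weight to each coordinate. The scalar bias bounds then hold by conditioning on the other coordinates.

**Poisson and Negative-Binomial examples:** Write $\mathrm{NB}(r,\alpha)$ for the law
$$p(z)=\frac{\Gamma(r+z)}{\Gamma(r)\,z!}\,\alpha^z(1-\alpha)^r,\qquad \omega=\frac{\alpha}{1-\alpha}.$$
For the Poisson log-rate and the Negative-Binomial logit, $\rho(j)=(j+1)p(j+1)$. The order-2 weights are, respectively,
$$\frac1{32}\Big[13\lambda+22z-\frac{3z(z-1)}\lambda\Big],\qquad \frac1{32}\Big[13\alpha(r+z)+22z-\frac{3z(z-1)}{\alpha(r+z-1)}\Big],$$
where the last term is zero for $z<2$.

## 4 Theory

We identify the minimax bias, compare it with the bias of Fini, and then turn to variance and to general algorithms. All proofs are in the appendices. The sharp constant is
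$$\kappa_D=\frac4{\pi(2\pi)^D}\sum_{m\ge0}\frac{(-1)^{m(D+1)}}{(2m+1)^{D+1}},\qquad (\kappa_1,\kappa_2,\kappa_3,\kappa_4)=\Big(\frac14,\frac1{32},\frac1{192},\frac5{6144}\Big).$$

**Theorem 4.1 (Minimax bias).** *For every $d,D\ge1$ and every family as in §2.1:*

(a) $\displaystyle \frac{\mathsf W}{4^DD!}\le R_D\le\mathcal B_D(\widehat w_D)\le\frac{\mathsf W}{2D}$. *For $D=1$,* $R_1=\mathcal B_1(\widehat w_1)=\mathsf W/4$.

(b) $\displaystyle \kappa_D\mathsf W-C_D\,d\,\mathsf T\le R_D\le\mathcal B_D(\widehat w_D)\le\kappa_D\mathsf W+d\,\mathsf T$.

(c) $R_D\ge\kappa_D|\partial_\theta\mathbb EZ|$.

Part (a) removes the factor $\sigma^D$ from (2) and shows that the resulting bound is optimal up to a constant for every law. Part (b) identifies the constant whenever $d\,\mathsf T\ll\mathsf W$. For the Poisson log-rate, $\mathsf T\le\sqrt\lambda$, so
$$\kappa_D\lambda\le R_D\le\mathcal B_D(\widehat w_D)\le\kappa_D\lambda+\sqrt\lambda .$$

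The bound (2) says nothing about objectives with fewer than $D+1$ derivatives. The transport weight adapts to them.

**Corollary 4.2.** *For $1\le k<D$,*
$$\mathcal B_k(\widehat w_D)\le\tfrac{27}{26}\,\kappa_k\mathsf W+C_D\,d\,\mathsf T.$$
*For odd $k$, the factor $27/26$ can be replaced by $1$.*

We next compute the bias of the least-norm rule in the three classical families.

**Proposition 4.3 (Bias of Fini).** *Let $D\ge2$. Consider $\mathrm{Pois}(\lambda)$ with $\theta=\log\lambda$, or $\mathrm{Bin}(n,\alpha)$ or $\mathrm{NB}(r,\alpha)$ with $\theta=\operatorname{logit}\alpha$. Set $c=0,\ \alpha,\ -\omega$ respectively, and*
$$\nu_j=\binom{D-2}jc^j(1-c)^{D-2-j},\qquad A_D(c)=\sum_{j=0}^{D-2}|\nu_j|\int_j^{j+1}\Big|\binom tD\Big|\,dt .$$
*Then $\mathcal B_D(w_D^\star)\le A_D(c)\,\mathsf W$, with equality for the Poisson and Negative-Binomial laws. For the Poisson and Binomial laws, $A_D(c)\le1/(6D)$. For the Poisson law, with $\gamma_D=\int_0^1\binom tD\,dt$,*
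$$\operatorname{Var}\widehat w_D-\operatorname{Var}w_D^\star=(\gamma_D+\beta_D)^2\,D!\,\lambda^{2-D}.\tag{6}$$

For the Poisson law, Fini thus has the right order but not the best constant. At $D=2$, the best constant costs an extra $9/512$ in weight variance, against a baseline of $\lambda/4$. For the Negative-Binomial law, $A_D(-\omega)$ grows like $\omega^{D-2}$, so Fini misses the optimal order once $D\ge3$.

To study the gradient variance, let $d=1$ and put
$$u=\rho/p,\qquad \mathsf J=\max_{|i|\le D}\|\dot p(Z+i)/p(Z)\|_2 .$$
Consider a sequence of families, indexed by $n$, each with a finite $2D$-th moment. We say it has a *continuum limit* if there are $\mu_n$, $\sigma_n\to\infty$ and $c_n>0$ such that, with $X_n=(Z_n-\mu_n)/\sigma_n$,

- $(X_n,u_n(Z_n)/c_n)$ converges in law to $(X,U(X))$, where $X$ has no atoms;
- $\mathbb E[u_n(Z_n)^2]/c_n^2\to\mathbb E[U(X)^2]\in(0,\infty)$;
- $\mathsf J_n=o(c_n)$.

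Appendix D.2 verifies this for limits of all three classical families and for one further example.

**Theorem 4.4 (Gradient variance).** *Every scalar family with $\mathsf J<\infty$ satisfies $\|\widehat w_D-u\|_2\le C_D\mathsf J$. Now assume a continuum limit. Let $g$ be bounded with bounded $D$-th derivative, and let $f_n'(z)=g((z-\mu_n)/\sigma_n)$.*

(a) *The transport weights $\widehat w_n$ of order $D$ satisfy $\mathcal B_D(\widehat w_n)\sim R_{D,n}\sim\kappa_D\mathsf W_n$ and*
$$c_n^{-2}\operatorname{Var}[\widehat w_n(Z_n)f_n'(Z_n)]\to\operatorname{Var}[U(X)g(X)].$$

(b) *Any weights with $\mathcal B_D(v_n)=o(\sigma_n^D\mathsf W_n)$ satisfy*
$$\liminf_n c_n^{-2}\operatorname{Var}[v_n(Z_n)f_n'(Z_n)]\ge\operatorname{Var}[U(X)g(X)].$$

(c) *Unless $U(X)$ is almost surely a polynomial in $X$ of degree less than $D$, the Fini weights satisfy*
$$\liminf_n\mathcal B_D(w^\star_{D,n})/(\sigma_n^D\mathsf W_n)>0 .$$

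One weight therefore has the least bias and, for every $g$ at once, the least leading-order variance among low-bias weights. Part (c) shows that the factor $\sigma^D$ in (2) is really present for Fini in general. Removing it requires a different estimator.

A forward pass also returns $f(Z)$, which weights ignore. Our last result shows that this information does not help in high dimension. Fix a scalar family with support $S$ and minimax bias $R_D$. Take $d$ independent copies with separate parameters, and let $G_i(f)$ be the derivative in the $i$-th parameter.

An *algorithm* makes $N$ adaptive, possibly randomized queries $z\in S^d$, receives $f(z)$ and $\nabla f(z)$ for each, and outputs $\widehat G\in\mathbb R^d$. For fixed $L\ge1$, define
$$\mathcal E(d,N)^2=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_D,\ \max_i\|\partial_if\|_\infty\le L}\ \frac1d\sum_{i=1}^d\mathbb E\big(\widehat G_i-G_i(f)\big)^2 .$$

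**Theorem 4.5 (All algorithms).** *If $d,N\to\infty$ with $N\log d=o(d)$, then $\mathcal E(d,N)\to R_D$. The limit is approached by averaging pathwise estimators over independent samples.*

No continuum limit is needed here: the statement holds for each fixed law.

## 5 Related Work

**Polynomially exact estimators.** The closest work is He and Wu (2026). Besides the results in §2.2, they prove the qualitative impossibility of exact weights with a bump function, and they derive Poisson Fini-2 and Fini-3 by quadrature. Our lower bounds and Proposition 4.3 develop those two observations. ReinMax (Liu et al., 2023) rests on the trapezoidal rule, which is (3) for $D=1$, and Wang and Bui (2026) reduce its variance. Hooper and Shekhovtsov (2026) minimize variance under bias-limiting constraints. Shekhovtsov (2021) analyses bias and variance for particular binary estimators. We know of no earlier determination of the minimax bias for lattice laws.

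**Unbiased estimators and transport.** The splitting of $\dot p$ into two coupled measures is the measure-valued derivative (Mohamed et al., 2020). The function $u$ is the weight of the GO gradient (Cong et al., 2019), which uses extra evaluations of $f$. Jankowiak and Obermeyer (2018) relate continuous pathwise gradients to transport.

**Optimal quadrature and lower bounds.** The one-dimensional ingredients are classical. Favard's constant is the optimal quadrature error on periodic Sobolev classes (Motornyi, 1974). End corrections of Gregory type give asymptotically optimal rules on an interval (see Avdzhieva and Nikolov, 2015), and Lemma A.1 is a version of that construction. Least-norm quadrature goes back to Wilson (1970). We also use the perfect B-spline (Schoenberg, 1971), the Smolyak–Bakhvalov duality argument (Bakhvalov, 1971), and a standard coordinatewise information bound (see Acharya et al., 2021). What is new is the reduction of gradient estimation for general lattice laws to these ingredients, with matching bounds in terms of $\mathsf W$, and the resulting optimality theorems.

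## 6 Numerical Comparisons

Table 1 evaluates the results for common count variables. Every entry is proved, and none comes from simulation. Appendix C.2 gives the calculations.

**Table 1:** Worst-case bias over $\mathcal F_D$. Both $R_D$ and $\mathcal B_D(\widehat w_D)$ lie between $\kappa_D\mathsf W$ and $\kappa_D\mathsf W+\mathsf T$. Here $\mathsf T\le\sqrt\lambda$ in the Poisson rows and $\mathsf T\le\sqrt{r+1}$ in the others.

| Family, parameter | $D$ | Bound (2) is at least | Bias of Fini-$D$ | $\kappa_D\mathsf W$ |
|---|---|---|---|---|
| Poisson, $\log\lambda$ | 2 | $\lambda^2/2$ | $\lambda/12$ | $\lambda/32$ |
| Poisson, $\log\lambda$ | 3 | $\lambda^{5/2}/6$ | $\lambda/24$ | $\lambda/192$ |
| Poisson, $\log\lambda$ | 4 | $\lambda^3/24$ | $19\lambda/720$ | $5\lambda/6144$ |
| NB, $\operatorname{logit}\alpha$ | 3 | $r^{5/2}\omega^4/6$ | $r\omega(1+2\omega)/24$ | $r\omega/192$ |
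| NB, $\log r$ | 2 | $r^2\omega^3/2$ | $\ge r\omega(1+\omega)(1+2\omega)/12$ | $r\omega/32$ |

The gap is already large at moderate parameters. For $r=8$ and $\omega=10$, the last two rows give Fini a worst-case bias of $70$ and of at least $1540$. The transport weights have worst-case bias at most $3.5$ and $5.5$, respectively.

## 7 Discussion

**Limitations:** When $d\,\mathsf T$ is comparable to $\mathsf W$ or larger and $D\ge2$, we prove optimality of $\widehat w_D$ only up to a factor depending on $D$. In particular, we do not claim that it beats Fini at small Poisson rates. The variance results are scalar. Computing (4) requires the derivative of the distribution function in the scalar case, and a transport plan for dependent coordinates, which may be expensive. We have not tested the estimator in training.

**Conclusion:** The unavoidable bias of a pathwise gradient on a lattice is proportional to the speed of the law in Wasserstein distance. A local quadrature rule along the probability flow attains the sharp constant. In scalar continuum limits it does so with the least leading-order gradient variance available to a low-bias weight.

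# Appendix

## A Quadrature on a Lattice Segment

We write $\{t\}$ for the fractional part of $t$. We use the standard remainder formula: if $Ig$ interpolates $g$ at $0,\dots,D-1$, then $g(t)-Ig(t)$ equals $\binom tD$ times an average of $g^{(D)}$.

For $t=j+y$ with $0\le j\le D-2$ and $0\le y\le1$,
$$\Big|\binom tD\Big|\le y(1-y)\frac{(j+1)!\,(D-1-j)!}{D!}\le\frac{y(1-y)}D .$$
Consequently,
$$\int_j^{j+1}\Big|\binom tD\Big|\,dt\le\frac1{6D}.\tag{7}$$

**Lemma A.1.** *Let $\|g^{(D)}\|_\infty\le1$ on a side of the box.*

(i) *Every cell satisfies $|\int_j^{j+1}g-Q_jg|\le1/(2D)$. For $D=1$ the bound is $1/4$.*

(ii) *For integers $j_0<j_1$ in that side,*
$$\Big|\int_{j_0}^{j_1}g-\sum_{j=j_0}^{j_1-1}Q_jg\Big|\le\kappa_D(j_1-j_0)+\frac32 .$$

(iii) *There is a 1-periodic $\xi\in C^{D-1}(\mathbb R)$ with $\xi(0)=0$, $\|\xi^{(D)}\|_\infty\le1$ and $\int_0^1\xi=\kappa_D$.*

*Proof.* (i) For $D=1$ the error is $\int_0^1(\frac12-t)g'(j+t)\,dt$, which is at most $1/4$ in absolute value.

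For $D\ge2$, choose $D$ consecutive nodes $\ell',\dots,\ell'+D-1$ among $\ell,\dots,\ell+D$ whose hull contains the cell. Let $I'g$ be their interpolant. Then
$$|g-I'g|\le\Big|\binom{t-\ell'}D\Big|,\qquad I_\ell g-I'g=\binom{t-\ell'}D\Delta^Dg(\ell),\qquad|\Delta^Dg(\ell)|\le1 .$$
Also $|\beta_D|\le2\zeta(2)(2\pi)^{-D}\le1/(6D)$. By (7), the error is at most $3/(6D)$.

(ii) Let $Q$ be the rule for $[0,1]$ with nodes $0,\dots,D$. It is exact in degree less than $D$, so Peano's theorem gives
$$\int_0^1g-Qg=\int Kg^{(D)}$$
with $K$ supported on $[0,D]$. By (i), $\|K\|_1\le1/(2D)$. Taking $g=t^D/D!$ gives $\int K=-\beta_D$.

Put $\bar K=\sum_{j\in\mathbb Z}K(\cdot-j)$. The coefficients of $Q$ sum to one, so for $g\in C_c^\infty(\mathbb R)$,
$$\int\bar Kg^{(D)}=\int g-\sum_{z\in\mathbb Z}g(z)=(-1)^D\int P_D\,g^{(D)}.$$
The second equality is the distributional identity $P_D^{(D)}=1-\sum_z\delta_z$. Hence $\bar K-(-1)^DP_D$ is periodic with zero $D$-th derivative, so it is constant. Comparing means gives
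$$\bar K=(-1)^DP_D-\beta_D .\tag{8}$$

For odd $D$, $P_D$ has one sign on $(0,\frac12)$ and the other on $(\frac12,1)$. For even $D$, it is symmetric about $\frac12$ and strictly monotone on $[0,\frac12]$. Thus $\operatorname{sgn}\bar K$ is $\pm\operatorname{sgn}\sin2\pi t$ for odd $D$ and $\pm\operatorname{sgn}\cos2\pi t$ for even $D$. Pairing (8) with the Fourier series of these square waves gives $\int_0^1|\bar K|=\kappa_D$.

Suppose first that all cells of the segment have $\ell=j$. The error kernel of the segment is then
$$\sum_{m=0}^{D-1}\mathbf 1_{[j_0+m,\,j_1+m)}(t)\,K(m+\{t\}).$$
Replacing the $m$-th indicator by $\mathbf 1_{[j_0,j_1)}$ affects at most $2m$ cells. So the kernel differs from $\mathbf 1_{[j_0,j_1)}\bar K$ by at most $2(D-1)\|K\|_1<1$ in $L^1$, and the error is at most $\kappa_D(j_1-j_0)+1$.

In general, at most $D-1$ cells at the right end have $\ell\ne j$. By (i), they contribute less than $1/2$ in total.

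(iii) The function $\operatorname{sgn}\bar K$ has mean zero, so it is the $D$-th derivative of a 1-periodic function $\xi$. Subtract a constant so that $\xi(0)=0$. Then $Q\xi=0$, and
$$\int_0^1\xi=\int K\operatorname{sgn}\bar K=\int_0^1|\bar K|=\kappa_D .\qquad\square$$

## B Proofs of the Minimax Bounds

### B.1 Upper bounds in Theorem 4.1

The path from $x$ to $y$ has $|x-y|$ edges and consists of at most $d$ straight segments. The rules on these edges have total absolute coefficient at most $C_D|x-y|$, and they use nodes with $|z|\le|x|+|y|+D$. Our moment assumption gives
$$\sum_{x,y}\Pi(x,y)(1+|x|+|y|)^{D+1}<\infty .$$
Therefore (4) is a weight, and the sums below converge absolutely.

Let $f\in\mathcal F_D$. Let $Q_{xy}f$ be the sum of the rules (3) applied to $\partial_if$ along the edges of the path, each with the sign of its direction. By construction,
$$B_{\widehat w_D}(f)=\sum_{x,y}\Pi(x,y)\big[Q_{xy}f-(f(y)-f(x))\big].$$
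By Lemma A.1, the absolute value of the bracket is at most each of
$$\frac{|x-y|}{2D}\qquad\text{and}\qquad\kappa_D|x-y|+\frac{3d}2 .$$
For $D=1$ it is at most $|x-y|/4$. Now sum, using (1) and the fact that $\Pi$ has mass $\mathsf T/2$. $\square$

### B.2 Lower bounds in Theorem 4.1

If $f\in\mathcal F_D$ and $\nabla f=0$ on $S$, then $B_v(f)=-G(f)$ for every $v$, so $R_D\ge|G(f)|$. We construct such a function for each part.

Let $\phi$ attain the maximum defining $\mathsf W$. Extend it to $\mathbb Z^d$ by composing with the coordinatewise projection onto $S$. Then extend it to $\mathbb R^d$ by multilinear interpolation on each unit cube. The extension, still called $\phi$, satisfies $|\partial_i\phi|\le1$ almost everywhere.

**Part (a).** Let $U_D$ be the Chebyshev polynomial of the second kind. The polynomial $U_D(2t-1)$ has leading coefficient $4^D$ and $L^1[0,1]$ norm $1$. Its sign is orthogonal on $[0,1]$ to all polynomials of degree less than $D$. These are the classical facts behind the Korkine–Zolotareff theorem. Set
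$$h(t)=\pm\frac1{(D-1)!}\int_0^t(t-y)^{D-1}\operatorname{sgn}U_D(2y-1)\,dy,\qquad 0\le t\le1 .$$
Orthogonality gives $h^{(m)}(0)=h^{(m)}(1)=0$ for $m<D$. With the appropriate sign, it also gives
$$\int_0^1h=c_0:=\frac1{4^DD!}.$$

The function $h$ has no zero in $(0,1)$. Otherwise, Rolle's theorem would give $h^{(D-1)}$ at least $D+2$ zeros in $[0,1]$. This is impossible, since $h^{(D-1)}$ consists of $D+1$ linear pieces of slope $\pm1$. Hence $h\ge0$, and
$$\Psi_0(t)=\lfloor t\rfloor+c_0^{-1}\int_0^{\{t\}}h$$
maps each $[j,j+1]$ onto itself.

Put $f(x)=c_0\,\phi(\Psi_0(x_1),\dots,\Psi_0(x_d))$. For $x_i\in[j,j+1]$ we have $\partial_if=\delta\,h(x_i-j)$. Here $\delta\in[-1,1]$ depends only on $j$ and, continuously, on the other coordinates. The boundary conditions on $h$ show that $f\in\mathcal F_D$ and that $\nabla f=0$ on $S$. Finally $f=c_0\phi$ on $S$, so $G(f)=c_0\mathsf W$. For $D=1$, $c_0=1/4$.

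**Part (c).** With $\xi$ from Lemma A.1, put $\Psi(t)=\kappa_D^{-1}\int_0^t\xi$. Then $\Psi(j)=j$ and $\Psi'(j)=0$ for every integer $j$. Take
$$f(x)=\kappa_D\sum_i\operatorname{sgn}(\partial_\theta\mathbb EZ_i)\,\Psi(x_i).$$
This function lies in $\mathcal F_D$, has zero gradient on $S$, and satisfies $G(f)=\kappa_D|\partial_\theta\mathbb EZ|$.

**Part (b).** For $A\ge1$, define the probability density
$$k_A(x)=\prod_{i=1}^d\frac1{2A}\operatorname{sech}^2(x_i/A),$$
and let $\phi_A=\phi*k_A$. Since $\phi$ is 1-Lipschitz, $|\phi_A-\phi|\le dA$.

Each derivative of $\operatorname{sech}^2$ is $\operatorname{sech}^2$ times a polynomial in $\tanh$. Hence $|\partial_i^mk_A|\le C_DA^{-1}k_A$ for $1\le m\le D$. Also $\int\partial_i^mk_A=0$. Write $a=\partial_i\phi_A\in[-1,1]$. For either choice of sign, $1\mp\partial_i\phi\ge0$, so
$$|\partial_i^ma|=\big|(1\mp\partial_i\phi)*\partial_i^mk_A\big|\le C_DA^{-1}(1\mp a).$$
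Choosing the better sign gives
$$|\partial_i^ma|\le C_DA^{-1}(1-|a|),\qquad1\le m\le D.\tag{9}$$

Put $f(x)=\kappa_D\,\phi_A(\Psi(x_1),\dots,\Psi(x_d))$. Its gradient is bounded and vanishes on $S$. On every line parallel to axis $i$, the chain rule gives, almost everywhere,
$$\partial_i^{D+1}f=a\,\xi^{(D)}(x_i)+\sum_{m=1}^D(\partial_i^ma)\,r_m(x_i).$$
Here $a$ and its derivatives are evaluated at $(\Psi(x_1),\dots,\Psi(x_d))$. Each $r_m$ is a polynomial in the periodic functions $\Psi',\dots,\Psi^{(D)}$, so it is bounded by $C_D$.

By (9),
$$|\partial_i^{D+1}f|\le|a|+C_DA^{-1}(1-|a|).$$
This is at most $1$ for a suitable $A$ depending only on $D$. For that $A$ we have $f\in\mathcal F_D$ and
$$G(f)=\kappa_DG(\phi_A)\ge\kappa_D(\mathsf W-dA\,\mathsf T).\qquad\square$$

### B.3 Proof of Corollary 4.2

Repeat the proof of Lemma A.1(ii) with the Peano kernel of order $k$. Since $Q$ is exact on $t^k$, the periodized kernel is $(-1)^kP_k$. For $\|g^{(k)}\|_\infty\le1$, the error on a segment is therefore at most
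$$\|P_k\|_{L^1[0,1]}(j_1-j_0)+C_D .$$
The argument of B.1 gives $\mathcal B_k(\widehat w_D)\le\|P_k\|_{L^1[0,1]}\mathsf W+C_Dd\,\mathsf T$.

For odd $k$, the norm equals $\kappa_k$. For even $k$, it is the total variation of $P_{k+1}$ over a period, which is $4\max|P_{k+1}|$. Lehmer (1940) proved that $\max|P_m|<2(2\pi)^{-m}$ for odd $m\ge3$. The norm is thus less than $\frac4\pi(2\pi)^{-k}$. The alternating series for $\kappa_k$ gives $\kappa_k\ge\frac4\pi(2\pi)^{-k}(1-\frac1{27})$, which completes the proof. $\square$

## C The Bias of Least-Norm Weights

### C.1 Proof of Proposition 4.3

Let $p_k$ be the law $\mathrm{Pois}(\lambda)$, $\mathrm{Bin}(n-k,\alpha)$ or $\mathrm{NB}(r+k,\alpha)$, according to the case. Let $\Phi_k(y)$ be its probability generating function. In all three cases,
$$\Phi_k=(1-c+cy)\,\Phi_{k+1},\qquad\partial_\theta\Phi_0=(\partial_\theta\mathbb EZ)(y-1)\,\Phi_1 .$$
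By (5), we also have $\partial_\theta\Phi_0=(y-1)\sum_j\rho(j)y^j$. Therefore $\rho=\mathsf Wp_1=\mathsf W\,\nu*p_{D-1}$. With $Y\sim p_{D-1}$, this reads
$$G(f)=\mathsf W\,\mathbb E\sum_{j=0}^{D-2}\nu_j\int_j^{j+1}f'(Y+t)\,dt .\tag{10}$$

Replace $t\mapsto f'(Y+t)$ in (10) by its interpolant at $0,\dots,D-1$. The result has the form $\mathbb E[v(Z)f'(Z)]$, where $v$ is degree-$D$ exact. Moreover, $v$ is a linear combination of the ratios $p_{D-1}(z-i)/p(z)$ for $0\le i<D$.

Write $(z)_i$ for the falling factorial. On $S$, these ratios are constant multiples of
$$(z)_i,\qquad(z)_i\,(n-z)_{D-1-i},\qquad(z)_i\,\frac{\Gamma(r+z+D-1-i)}{\Gamma(r+z)},$$
respectively. Each is a polynomial of degree less than $D$. By uniqueness, $v=w_D^\star$.

The remainder formula now gives
$$B_{w_D^\star}(f)=-\mathsf W\sum_j\nu_j\int_j^{j+1}\binom tD\,\bar f(t)\,dt,$$
where $\bar f(t)$ is an average of $f^{(D+1)}$. This proves the upper bound.

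If $c\le0$, then $(-1)^j\nu_j\ge0$, while $\binom tD$ has sign $(-1)^{D-1-j}$ on $(j,j+1)$. All terms then have the same sign for $f(z)=z^{D+1}/(D+1)!$, which proves equality. If $0\le c\le1$, then $\sum_j|\nu_j|=1$, and (7) gives $A_D(c)\le1/(6D)$.

For the Poisson law, Newton's interpolation formula shows that $Q$ is the $D$-node rule just used plus $(\gamma_D+\beta_D)\Delta^D$. Thus
$$\widehat w_D=w_D^\star+\lambda(\gamma_D+\beta_D)H_D,\qquad H_D(z)=\sum_{i=0}^D(-1)^{D-i}\binom Di\frac{(z)_i}{\lambda^i}.$$
The Charlier polynomial $H_D$ satisfies $\mathbb E[H_D(Z)g(Z)]=\mathbb E[\Delta^Dg(Z)]$. It is therefore orthogonal to all polynomials of lower degree, and $\mathbb EH_D^2=D!\lambda^{-D}$. This proves (6). $\square$

### C.2 Entries of Table 1

The lower estimates of (2) follow from §2.2, with $\sigma^2=\lambda$ or $\sigma^2=r\omega(1+\omega)$. The first four Fini entries follow from Proposition 4.3.

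For $\theta=\log r$, every cumulant $k_m$ of $Z$ is proportional to $r$, so $\partial_\theta k_m=k_m$. The weight $(k_1+z)/2$ is affine and degree-2 exact, so it is $w_2^\star$. Take $f(z)=(z-a)^3/6$, with $a$ fixed at the current mean. Then
$$G(f)=\frac{k_3+3k_1k_2}6,\qquad\mathbb E[w_2^\star f']=\frac{k_1k_2}2+\frac{k_3}4 .$$
The bias is $k_3/12=r\omega(1+\omega)(1+2\omega)/12$.

All the families in the table are stochastically increasing in $\theta$. Hence $\mathsf W=\partial_\theta\mathbb EZ$, and Theorem 4.1(b,c) gives the interval in the caption.

Finally, $\mathsf T^2\le\mathbb Es^2$. This Fisher information is $\lambda$ for the Poisson log-rate and $r\alpha$ for the Negative-Binomial logit. For $\log r$, the Gamma–Poisson representation bounds it by the information of the Gamma variable, which is $r^2\sum_{m\ge0}(r+m)^{-2}\le r+1$.

## D Gradient Variance

### D.1 Proof of Theorem 4.4

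**The bound on $\widehat w_D-u$.** Let $b=\sup S$. Formula (5) defines $\rho$ on all of $\mathbb Z$, and it vanishes on edges outside $\Omega$.

If $z<b-D$, only cells with $\ell=j$ contribute to (4). Let $q(0),\dots,q(D)$ be the coefficients of $Q$. They sum to one, so
$$p(z)\widehat w_D(z)-\rho(z)=\sum_{i=0}^Dq(i)\,\big(\rho(z-i)-\rho(z)\big).$$
Each difference is a sum of values $\dot p(y)$ with $z-D<y\le z$.

If $z\ge b-D$, every $\rho(j)$ that occurs has $j\ge z-D$. It is thus a sum of values $\dot p(y)$ with $z-D<y\le z+D$.

In both cases,
$$|\widehat w_D(z)-u(z)|\le C_D\sum_{|i|\le D}\frac{|\dot p(z+i)|}{p(z)},$$
which gives the bound.

**Part (a).** Convergence in law together with convergence of second moments makes $u_n(Z_n)^2/c_n^2$ uniformly integrable. Therefore
$$\mathsf W_n/c_n=\mathbb E|u_n(Z_n)|/c_n\to\mathbb E|U(X)|>0 .$$
Since $\mathsf T_n\le\mathsf J_n=o(c_n)$, Theorem 4.1(b) gives the claim about the bias.

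Uniform integrability also shows that the first two moments of $u_n(Z_n)g(X_n)/c_n$ converge to those of $U(X)g(X)$. We may replace $u_n$ by $\widehat w_n$, because $\|\widehat w_n-u_n\|_2=o(c_n)$ and $g$ is bounded.

**Part (b).** Let $\psi$ be bounded with bounded $D$-th derivative. By the Landau–Kolmogorov inequality, its intermediate derivatives are bounded too. Choose $F$ with $F'(z)=\psi((z-\mu_n)/\sigma_n)$. Then
$$|B_{v_n}(F)|\le\mathcal B_D(v_n)\,\sigma_n^{-D}\|\psi^{(D)}\|_\infty=o(c_n).$$
By (5), $G(F)=\mathbb E[u_n(Z_n)\psi(X_n)]+O(\mathsf W_n/\sigma_n)$. Hence
$$c_n^{-1}\,\mathbb E[v_n(Z_n)\psi(X_n)]\to\mathbb E[U(X)\psi(X)].\tag{11}$$

Put $Y_n=v_n(Z_n)g(X_n)/c_n$ and $Y=U(X)g(X)$. Taking $\psi=g$ in (11) gives $\mathbb EY_n\to\mathbb EY$.

For $\chi\in C_c^\infty(\mathbb R)$, take $\psi=g\chi$ and use $Y_n^2\ge2Y_n\chi(X_n)-\chi(X_n)^2$. This gives
$$\liminf_n\mathbb EY_n^2\ge\mathbb EY^2-\mathbb E(Y-\chi(X))^2 .$$
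The last term can be made arbitrarily small, since $Y$ is a square-integrable function of $X$. This proves (b).

**Part (c).** Suppose that $\mathcal B_D(w^\star_{D,n})=o(\sigma_n^D\mathsf W_n)$ along a subsequence. Write $w^\star_{D,n}(Z_n)/c_n=\pi_n(X_n)$, where $\pi_n$ is a polynomial of degree less than $D$. The least-norm property gives
$$\mathbb E\pi_n(X_n)^2\le\|\widehat w_n\|_2^2/c_n^2=O(1).$$

The coefficients of $\pi_n$ are bounded. Otherwise, dividing by the largest one and passing to a subsequence would give a nonzero polynomial $\pi$ with $\mathbb E\min(1,\pi(X)^2)=0$. This is impossible because $X$ has no atoms.

Along a further subsequence, $\pi_n$ thus converges locally uniformly to a polynomial $\pi$ of degree less than $D$. By (11), $\mathbb E[(\pi(X)-U(X))\chi(X)]=0$ for every $\chi\in C_c^\infty(\mathbb R)$. Hence $U(X)=\pi(X)$ almost surely. $\square$

### D.2 Examples of continuum limits

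The classical families have the following limits.

- For the Poisson log-rate, $u=\lambda$. As $\lambda\to\infty$, take $c_n=\lambda$. Then $X$ is Gaussian and $U=1$.
- For the Binomial logit, $u=\alpha(n-z)$. As $n\to\infty$ with $\alpha$ fixed, take $c_n=n$. Then $X$ is Gaussian and $U=\alpha(1-\alpha)$.
- For the Negative-Binomial logit, $u=\alpha(r+z)$. As $\omega\to\infty$ with $r$ fixed, take $\mu_n=0$ and $\sigma_n=c_n=\omega$. Then $X$ is $\mathrm{Gamma}(r)$ and $U(x)=x$.

To bound $\mathsf J$, write $\dot p(z+i)/p(z)=s(z+i)\,p(z+i)/p(z)$. The one-step ratios $p(z+1)/p(z)$ are
$$\frac\lambda{z+1},\qquad\frac{\alpha(n-z)}{(1-\alpha)(z+1)},\qquad\frac{\alpha(r+z)}{z+1}.$$
Standard positive and inverse moment bounds show that $p(Z+i)/p(Z)$ stays bounded in $L^4$ for $|i|\le D$. The scores are $z-\lambda$, $z-n\alpha$ and $(1-\alpha)z-r\alpha$. By Cauchy–Schwarz, $\mathsf J$ is $O(\sqrt\lambda)$, $O(\sqrt n)$ and $O(1)$, respectively.

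For an example of part (c) at every order, take $p(z)\propto e^{\theta z/n}$ on $\{0,\dots,n\}$ with $\theta\ne0$ fixed. Set $\mu_n=0$ and $\sigma_n=c_n=n$. Then $\mathsf J=O(1)$, and Riemann sums show that $X$ has density proportional to $e^{\theta x}$ on $[0,1]$, with
$$U(x)=e^{-\theta x}\int_x^1(y-\mathbb EX)\,e^{\theta y}\,dy .$$
This is an affine function plus a multiple of $e^{-\theta x}$. It vanishes at $0$ and $1$ and is positive in between, so that multiple is nonzero. Here the bias of Fini is at least of order $n^D$, while the transport weight has bias $O(1)$.

## E Optimality among All Algorithms

**Lemma E.1.** *For a scalar family, $R_D$ is the infimum of $\mathcal B_D(v)$ over finitely supported weights. Moreover, some $F\in\mathcal F_D$ satisfies $F'=0$ on $S$ and $G(F)=R_D$.*

*Proof.* Fix $D$ consecutive points of $S$. Solving a Vandermonde system gives a degree-$D$ exact weight $v_0$ supported on them. Taylor's formula and the moment assumption give
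$$B_{v_0}(f)=\int_\Omega K_0f^{(D+1)},\qquad K_0\in L^1(\Omega).$$

For $j,j+D\in S$, we have $\Delta^Df'(j)=\int M_jf^{(D+1)}$, where $M_j$ is the B-spline with knots $j,\dots,j+D$. Adding a finite linear combination of these differences to the estimator gives another finitely supported weight. It adds the same combination of the $M_j$ to the kernel. The infimum of $\mathcal B_D$ over these weights is therefore the $L^1(\Omega)$ distance $\delta$ from $K_0$ to the span of the $M_j$. In particular, $R_D\le\delta$.

By the Hahn–Banach theorem, some $\psi$ with $|\psi|\le1$ annihilates every $M_j$ and satisfies $\int K_0\psi=\delta$. Choose $F$ with $F^{(D+1)}=-\psi$ and with $F'=0$ at the $D$ fixed points. All the differences $\Delta^DF'(j)$ vanish, so $F'=0$ on $S$. Then $G(F)=-B_{v_0}(F)=\delta$, which gives $R_D\ge\delta$. $\square$

**Proof of Theorem 4.5.** For the upper bound, take a finitely supported weight $v$. Average $v(Z_i)\partial_if(Z)$ over $N$ independent samples. Conditioning on the other coordinates bounds the bias by $\mathcal B_D(v)$. Hence
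$$\mathcal E(d,N)^2\le\mathcal B_D(v)^2+L^2\|v\|_2^2/N .$$
Lemma E.1 now gives $\limsup\mathcal E(d,N)\le R_D$.

For the lower bound, take $F$ from Lemma E.1. Every point of $\Omega$ lies in the hull of $D+1$ consecutive points of $S$, at which $F'$ vanishes. The interpolation remainder gives $|F'|\le1$. Rolle's theorem bounds $F'',\dots,F^{(D)}$ by $C_D$.

Fix $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$ and $\chi=1$ near zero. For $A\ge1$, choose $F_A$ with
$$F_A'(t)=(1+C/A)^{-1}\chi(t/A)F'(t).$$
By Leibniz's rule, $F_A\in\mathcal F_D$ for a constant $C$ depending on $D$ and $\chi$. Also $|F_A'|\le1$, and $F_A'=0$ on $S$. By (5) and dominated convergence, $G(F_A)\to R_D$ as $A\to\infty$.

Fix $A$. Since $F_A'$ has compact support, $F_A$ takes a finite number $M$ of values on $S$. Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_d$ and put
$$f(x)=\sum_i\varepsilon_iF_A(x_i).$$
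This objective is admissible, and $G_i(f)=\varepsilon_iG(F_A)$.

Every query returns a zero gradient. The returned value is a combination of $M$ fixed numbers with integer coefficients in $[-d,d]$, so it has at most $(2d+1)^M$ possibilities. Let $\mathcal T$ consist of the algorithm's random seed and all the answers. Since the signs are independent, the mutual informations satisfy
$$\sum_iI(\varepsilon_i;\mathcal T)\le I(\varepsilon;\mathcal T)\le NM\log(2d+1).$$

Write $m_i=\mathbb E[\varepsilon_i\mid\mathcal T]$. Pinsker's inequality gives $\mathbb Em_i^2\le2I(\varepsilon_i;\mathcal T)$. Every estimate of $G_i(f)$ has mean squared error at least $G(F_A)^2(1-\mathbb Em_i^2)$, averaged over the signs. Therefore
$$\mathcal E(d,N)^2\ge G(F_A)^2\Big(1-\frac{2NM\log(2d+1)}d\Big).$$
Let $d\to\infty$ and then $A\to\infty$. $\square$
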